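# How Fast Can AdaGDA Be? Tight Bounds for Short Steps and Worst-Case Adaptive Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wu and Hu (2023) proposed AdaGDA and VR-AdaGDA for stochastic nonconvex-strongly-concave minimax problems. Assuming only eigenvalue bounds on the adaptive matrices, they obtained complexities $\tilde O(\kappa^4\epsilon^{-4})$ and $\tilde O(\kappa^{4.5}\epsilon^{-3})$ without large batches. We determine the worst-case complexity of both methods over such matrices, for large $\kappa$, small $\epsilon$ and stepsizes $\gamma\le\lambda\le1/L$.

For AdaGDA with momentum weights proportional to a nonincreasing step sequence, it is $\Theta(\kappa^4\epsilon^{-4})$, whichever iterate is returned. For VR-AdaGDA it is $\Theta(\kappa^2\epsilon^{-3})$ under the Moreau-envelope criterion, and batch size one attains it. If the primal gradient norm must be small on average over the second half of a run without cool-down, it is $\Theta(\kappa^3\epsilon^{-3})$.

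The lower bounds hold for every batch size, in at most seven variables, with matrices arbitrarily close to the identity. Those for VR-AdaGDA use the standard model in which a stochastic gradient is a random Lipschitz vector field.

## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^{d_1}$ and $\mathcal Y\subseteq\mathbb R^{d_2}$ are closed and convex. The function $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and it is accessed through stochastic gradients. Let $\kappa=L/\mu$ and $F(x)=\max_{y\in\mathcal Y}f(x,y)$.

Huang, Wu and Hu (2023), cited below as HWH, precondition both players by *unified adaptive matrices*. Their theorems do not depend on how these matrices are generated, so one analysis serves Adam, AdaBelief and many other rules. Their bounds are far from the optimal rates $\kappa\epsilon^{-4}$ and $\kappa^{3/2}\epsilon^{-3}$, which non-adaptive methods are now known to attain.

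**Table 1.** Gradient complexities. $\mathcal S$ is the primal gradient norm and $\mathcal M$ is the Moreau-envelope gradient norm. Section 4 gives the conditions on our bounds.

| Method | Reference | Adaptive | Criterion | Complexity |
|---|---|---|---|---|
| SGDA | Lin et al. (2020) | no | $\mathcal S$ | $O(\kappa^3\epsilon^{-4})$ |
| SAPD+ | X. Zhang et al. (2022) | no | $\mathcal M$ | $O(\kappa\epsilon^{-4})$ |
| AdaGDA | HWH | yes | average $\mathcal S$ | $\tilde O(\kappa^4\epsilon^{-4})$ |
| AdaGDA | **Theorems 1, 2** | yes | $\mathcal S$ or $\mathcal M$ | $\Theta(\kappa^4\epsilon^{-4})$ |
| VR-SPDE | H. Zhang et al. (2026) | no | $\mathcal M$ | $O(\kappa^{3/2}\epsilon^{-3})$ |
| VR-AdaGDA | HWH, batch $O(1)$ | yes | average $\mathcal S$ | $\tilde O(\kappa^{4.5}\epsilon^{-3})$ |
| VR-AdaGDA | **Theorems 3(a), 4(a)** | yes | $\mathcal M$ | $\Theta(\kappa^2\epsilon^{-3})$ |
| VR-AdaGDA, no cool-down | **Theorems 3(b), 4(b)** | yes | second-half average $\mathcal S$ | $\Theta(\kappa^3\epsilon^{-3})$ |

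This leads to the following question.

> **How much of the extra dependence on $\kappa$ is the price of allowing arbitrary adaptive matrices, and how much can be removed?**

Our contributions are as follows.

1. **The exponent 4 of AdaGDA cannot be lowered.** We allow any batch size, any $\gamma\le\lambda\le1/L$, any nonincreasing $\eta_t$, and any momentum weights proportional to $\eta_t$. Before $c\kappa^4\epsilon^{-4}$ samples, every iterate can be non-stationary.
2. **The exponent of VR-AdaGDA can be lowered to 2.** This holds for the criterion $\mathcal M$ and small $\epsilon$, with batch size one, constraints on both players and full matrices for both players.
3. **The exponent 2 is sharp** for all schedules with $\gamma\le\lambda\le1/L$. For averaged gradient norms and schedules without cool-down, which include that of HWH, the sharp exponent is 3.

Thus, relative to the optimal rates, arbitrary adaptivity costs a factor $\kappa^3$ with plain momentum and only $\sqrt\kappa$ with variance reduction.

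The lower bounds concern the whole class of matrices admitted by HWH. They rule out any better analysis based on eigenvalue bounds alone. We do not claim that a particular rule, such as Adam, attains the worst case.

## 2 Related Works

### 2.1 Minimax Optimization Methods

S. Zhang, Wu and Yang (2026) proved lower bounds $\Omega(\kappa\epsilon^{-4})$ and $\Omega(\kappa^{3/2}\epsilon^{-3})$ for zero-respecting algorithms, without and with averaged smoothness. Zhou (2026) obtained the first independently. These match the best upper bounds in Table 1.

The closest algorithm-specific result is that of Ha (2026). It shows that non-adaptive SGDA needs stepsize ratio $\kappa^2$ and $\Theta(\kappa^4\epsilon^{-4})$ samples on the larger class of nonconvex-PŁ games. Under strong concavity SGDA needs only $O(\kappa^3\epsilon^{-4})$ samples, so a different mechanism is required here.

We borrow two tools. One is a long ramp of constant slope, as used by Drori and Shamir (2020) and Ha (2026). The other is the $O(\sqrt\kappa)$-Lipschitz continuity of the proximal dual solution; see, for example, Lemma 2 of H. Zhang et al. (2026).

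### 2.2 Adaptive Gradient Methods

Unified adaptive matrices come from SUPER-ADAM (Huang et al., 2021), and the variance-reduced estimator is STORM (Cutkosky and Orabona, 2019). The best leading dependence we know for variance-reduced minimax methods with such matrices is $\kappa^3\epsilon^{-3}$. HWH state it for batch size $\kappa^3$. For the nonconvex-PŁ method of Huang et al. (2025), Ha (2026) records $\tilde O((\kappa^3L\sigma+\kappa^4\sigma^3)\epsilon^{-3})$. The new upper-bound exponent here is therefore 2.

Our examples build on two known effects. Stepsizes correlated with the noise create bias (Reddi et al., 2018), and time-varying coefficients can drive momentum into parametric resonance (Banman et al., 2022).

### 2.3 Notations

We write $z=(x,y)$, $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$ and $F^*=\inf_{\mathcal X}F$. The normal cone of $\mathcal X$ is $N_{\mathcal X}$. A dot denotes a forward difference: $\dot x_t=x_{t+1}-x_t$.

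## 3 The Adaptive Gradient Descent Ascent Methods

Let $G=(G_x,G_y)$ be the stochastic gradient, averaged over a fresh batch $\mathcal B_t$ of size $q$. Both methods start from $(v_1,w_1)=G(z_1;\mathcal B_1)$ and, for $t<T$, set
$$
\begin{aligned}
x_{t+1}&=x_t+\eta_t(\tilde x_{t+1}-x_t),&\tilde x_{t+1}&=\arg\min_{x\in\mathcal X}\ \langle v_t,x\rangle+\tfrac1{2\gamma}\|x-x_t\|_{A_t}^2,\\
y_{t+1}&=y_t+\eta_t(\tilde y_{t+1}-y_t),&\tilde y_{t+1}&=\arg\max_{y\in\mathcal Y}\ \langle w_t,y\rangle-\tfrac1{2\lambda}\|y-y_t\|_{B_t}^2 .
\end{aligned}
$$

### 3.1 AdaGDA Algorithm

The estimators are moving averages:
$$v_{t+1}=(1-\alpha_{t+1})v_t+\alpha_{t+1}G_x(z_{t+1};\mathcal B_{t+1}),$$
and likewise for $w_{t+1}$, with $\beta_{t+1}$ and $G_y$.

### 3.2 VR-AdaGDA Algorithm

The estimators evaluate each batch at two points:
$$v_{t+1}=G_x(z_{t+1};\mathcal B_{t+1})+(1-\alpha_{t+1})\big(v_t-G_x(z_t;\mathcal B_{t+1})\big),$$
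and likewise for $w_{t+1}$. Either method costs $\Theta(qT)$ stochastic gradients.

## 4 Complexity Analysis

All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** $\nabla f$ is $L$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave. Both $F(x_1)-F^*$ and $F(x_1)-f(z_1)$ are at most $\Delta$.

**Assumption 2.** The random vector field $G$ satisfies $\mathbb EG(z;\xi)=\nabla f(z)$ and $\mathbb E\|G(z;\xi)-\nabla f(z)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3.** Every $G(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 4.** The matrices $A_t,B_t$ are symmetric with eigenvalues in $[1/\chi,\chi]$, for a fixed $\chi>1$. They may depend on $\mathcal B_1,\dots,\mathcal B_t$ and on independent randomness.

Any two-sided eigenvalue bound takes this form after rescaling $\gamma$ and $\lambda$.

A *tuning* is a deterministic choice of $T$, $q$, stepsizes $0<\gamma\le\lambda\le1/L$, and sequences $\eta_t,\alpha_t,\beta_t\in[0,1]$. It may depend on $\epsilon$ and on all the constants above.

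The positive constants $c,C,\kappa_0$ depend only on $\chi$. "Small $\epsilon$" means $\epsilon\le\epsilon_0(\chi,L,\mu,\sigma,\Delta)$, a threshold independent of the tuning.

### 4.2 Convergence Metrics

Let $(\hat x(x),\hat y(x))$ be the saddle point of $(x',y)\mapsto f(x',y)+L\|x'-x\|^2$ on $\mathcal X\times\mathcal Y$. Define
$$\mathcal S(x)=\operatorname{dist}\big(0,\nabla F(x)+N_{\mathcal X}(x)\big),\qquad\mathcal M(x)=2L\|x-\hat x(x)\|.$$
Without constraints, $\mathcal S=\|\nabla F\|$. The quantity $\mathcal M$ is the gradient norm of the Moreau envelope (Davis and Drusvyatskiy, 2019). Strong convexity of the proximal problem gives $\mathcal M\le2\mathcal S$.

Let $x_{\rm out}$ be uniform on $\{x_t:T/2<t\le T\}$. The average of $\mathbb E\mathcal S(x_t)$ over all $t$, which HWH bound in their Theorems 2 and 4, is at least $\frac12\mathbb E\mathcal S(x_{\rm out})$.

### 4.3 Complexity of the AdaGDA Algorithm

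**Theorem 1.** Let $\kappa\ge\kappa_0$ and let $\epsilon$ be small. Take any tuning with nonincreasing $\eta_t$ and with $\alpha_{t+1}=c_1\eta_t$, $\beta_{t+1}=c_2\eta_t$ for some $c_1,c_2>0$. Suppose
$$qT\le c\,\kappa^4L\Delta\sigma^2\epsilon^{-4}.$$
Then there are an unconstrained instance and matrices $A_t$, $B_t=b_tI$ satisfying Assumptions 1–4 such that, with probability at least $3/5$, AdaGDA has $\mathcal M(x_t)\ge4\epsilon$ for all $t\le T$.

**Theorem 2.** Under Assumptions 1, 2 and 4, for small $\epsilon$, a tuning of this form gives $\mathbb E\mathcal S(x_{\rm out})^2\le\epsilon^2$ with $qT\le C\kappa^4L\Delta\sigma^2\epsilon^{-4}$.

**Remark 1.** Theorem 2 only confirms the rate of HWH in our setting. The exponent arises as follows. Stability forces $\beta\gtrsim L\lambda\eta$ and $\lambda\gtrsim\kappa^2\gamma$. The scalar $b_t$ can turn the noise in $w_t$ into a bias of size $\sigma\sqrt{\beta/q}$, which reaches $v_t$ amplified by $\kappa$. Once it exceeds $\epsilon$, the matrix $A_t$ can use it to cancel all descent. Hence useful steps have $L\gamma\eta\lesssim q\epsilon^2/(\kappa^4\sigma^2)$.

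### 4.4 Complexity of the VR-AdaGDA Algorithm

A tuning has *no cool-down* if $\eta_t\ge\frac1{4T}\sum_{j<T}\eta_j$ whenever $T/2\le t<T$. Constant schedules have this property, as does the schedule $\eta_t=k/(m+t)^{1/3}$ of HWH.

**Theorem 3.** Under Assumptions 1–4, for small $\epsilon$, VR-AdaGDA has tunings with $q=1$ and no cool-down such that, respectively:

- **(a)** $\mathbb E\mathcal M(x_{\rm out})^2\le\epsilon^2$ with $T\le C\kappa^2L\Delta\sigma\epsilon^{-3}$;
- **(b)** $\mathbb E\mathcal S(x_{\rm out})^2\le\epsilon^2$ with $T\le C\kappa^3L\Delta\sigma\epsilon^{-3}$.

**Theorem 4.** Let $\kappa\ge\kappa_0$, let $\epsilon$ be small, and take any tuning of VR-AdaGDA. Each statement below holds for some unconstrained instance and matrices $A_t$, $B_t=I$ satisfying Assumptions 1–4.

- **(a)** If $qT\le c\kappa^2L\Delta\sigma\epsilon^{-3}$, then with probability at least $3/5$, $\mathcal M(x_t)\ge4\epsilon$ for all $t\le T$.
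- **(b)** If the tuning has no cool-down and $qT\le c\kappa^3L\Delta\sigma\epsilon^{-3}$, then $\mathbb E\mathcal S(x_{\rm out})>\epsilon$.

**Remark 2.** For $\mathcal X=\mathbb R^{d_1}$, Theorem 3(a) also yields a point with $\mathbb E\|\nabla F\|=O(\epsilon)$ at the same leading cost. Indeed, $\|\nabla F(\hat x(x))\|=\mathcal M(x)$ and $\nabla F$ is $2\kappa L$-Lipschitz. Standard SGDA on the strongly monotone proximal problem finds $\hat x(x_{\rm out})$ to accuracy $\epsilon/(\kappa L)$ with $O_{\kappa,\sigma}(\epsilon^{-2})$ further samples.

**Remark 3.** Corollary 1 of HWH gives the exponent $4.5-\nu/2$ for $q=\kappa^\nu$. This does not conflict with Theorem 4. Its hypothesis forces $L=O(\kappa^{(1-\nu)/2})$, and our bounds are proportional to $L$.

**Remark 4.** In Theorem 1, each $G(\cdot;\xi)$ is the gradient of a sample function. In Theorem 4 it is a Lipschitz field that need not be a gradient, as in Arjevani et al. (2023) and S. Zhang et al. (2026). The proofs of HWH do not distinguish these two models.

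## 5 Conclusions

Over the tunings above and worst-case bounded adaptive matrices, the exponent 4 of AdaGDA is exact. The exponent 4.5 of VR-AdaGDA improves to exactly 3 for averaged gradients without cool-down, and to exactly 2 for Moreau stationarity. Our lower bounds leave open long steps, general momentum schedules for AdaGDA, and specific rules such as Adam.

## A Appendix

Dividing $f$ by $L$, we assume $L=1$ and $\mu=1/\kappa$. We use the standard fact (Lin et al., 2020, Lemma 4.3) that $y^*$ is $\kappa$-Lipschitz and that $\nabla F(x)=\nabla_xf(x,y^*(x))$ is $2\kappa$-Lipschitz. The notation $\lesssim$ hides constants depending only on $\chi$.

The first lemma serves both upper bounds. Put
$$e_t=(v_t,w_t)-\nabla f(z_t),\qquad\pi_t=y_t-\hat y(x_t),\qquad\mathcal R_t^2=\frac{\|\dot x_t\|^2}{\gamma^2}+\frac{\kappa^2\|\dot y_t\|^2}{\lambda^2}.$$
Let $\bar y_t$ maximize $f(x_t,y)+\langle e_t^y,y\rangle$ over $\mathcal Y$.

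**Lemma 1.** The map $\hat y$ is $2\sqrt\kappa$-Lipschitz, and $\frac\mu2\|y^*(x)-\hat y(x)\|^2\le F(x)-F^*$. If $\eta_t=1$ and $\gamma\le\kappa^{-2}$, then
$$\langle v_t,\dot x_t\rangle\le-\frac{\|\dot x_t\|^2}{\chi\gamma},\qquad\langle w_t,\dot y_t\rangle\ge\frac{\|\dot y_t\|^2}{\chi\lambda},\qquad\|\bar y_t-y_t\|\lesssim\frac\kappa\lambda\|\dot y_t\|,\tag{2}$$
$$\mathcal M(x_{t+1})^2+\mu\|\pi_{t+1}\|^2\lesssim\mathcal R_t^2+\kappa\|e_t\|^2,\qquad\mathcal S(x_{t+1})^2\lesssim\mathcal R_t^2+\kappa^2\|e_t\|^2.\tag{3}$$

*Proof.* Fix a center $x_0$ and take $r\in(\nabla_xf(z)+2(x-x_0),-\nabla_yf(z))+N_{\mathcal X\times\mathcal Y}(z)$. Strong monotonicity gives
$$\|x-\hat x(x_0)\|^2+\mu\|y-\hat y(x_0)\|^2\le\|r^x\|^2+\kappa\|r^y\|^2.\tag{4}$$
Taking $z$ to be the saddle point for another center proves the Lipschitz bound. The second claim follows from strong concavity and
$$f(x,\hat y)\ge f(\hat x,\hat y)+\|\hat x-x\|^2\ge F^*.$$

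The optimality conditions of the two updates give the first two inequalities in (2). They also show that $y_{t+1}$ has first-order residual at most $(\chi/\lambda+1)\|\dot y_t\|$ in the problem defining $\bar y_t$. This gives the third.

At $z=z_{t+1}$ and $x_0=x_{t+1}$, the same conditions provide an $r$ with
$$\|r^x\|\le\tfrac\chi\gamma\|\dot x_t\|+\|e_t\|+\|\dot z_t\|,\qquad\|r^y\|\le\tfrac\chi\lambda\|\dot y_t\|+\|e_t\|+\|\dot z_t\|.$$
Now (3) follows from (4) and from $\mathcal S(x_{t+1})\le\|r^x\|+\kappa\|r^y\|$. ∎

The next four lemmas serve both lower bounds. Set
$$\theta=\min\{\tfrac12,1-\tfrac1\chi\},\qquad h_t=1/b_t,\qquad a=\lambda\mu,\qquad\tau_t=\sum_{j<t}\eta_j,\qquad\delta=4\epsilon.$$
Inverse matrices with eigenvalues in $[1-\theta,1+\theta]$ satisfy Assumption 4. Unless stated otherwise, $h_t=1$. A set of steps has *duration* $\sum\eta_t$ and *length* $\gamma\sum\eta_t$. One step has length at most 1.

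Let $u_*=\Delta/(4\delta)$. Define the ramp $U$ by $U(0)=0$ and $U'=-\delta$ on $(-\infty,u_*+\delta]$. Beyond that point, $U'$ rises with slope $\frac12$ until it reaches zero, and stays there.

All our instances but one have the form $U(u)+f_0(x',y)$, with $x=(u,x')$, $u_1=0$ and no noise in $u$. The ramp contributes at most $\Delta/2$ to the initial gap, and the initial gaps of $f_0$ will be $O_\kappa(\delta^2)$. Whenever $u\le u_*$, we have $\mathcal M(x)\ge\delta$.

**Lemma 2 (Steering).** Write $v_t=(v_t^u,v_t')$. Suppose the directions $d_t$ are determined by the history and satisfy
$$\|d_t-v_t'\|\le\tfrac\theta2\max\{\delta,\|v_t'\|\}.\tag{5}$$
Then there are admissible matrices $A_t$ such that, until $u_t$ exceeds $u_*$,
$$\dot x_t'=-\gamma\eta_td_t,\qquad\dot u_t=\gamma\eta_t\big(\delta-\tfrac\theta2\|v_t'\|\big).\tag{6}$$

*Proof.* Until that time, both estimators give $v_t^u=-\delta$. The vector $p=(\frac\theta2\|v_t'\|,\,d_t-v_t')$ has norm at most $\theta\|v_t\|$. Take $A_t^{-1}=I+\frac{\|p\|}{\|v_t\|}Q$, where $Q$ is a reflection sending the direction of $v_t$ to that of $p$. Then $A_t^{-1}v_t=v_t+p$. ∎

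We may therefore analyze the process (6) for all $t$ and show that $u_t\le u_*$ throughout.

**Lemma 3 (Stalling).** Split the run into deterministic blocks of lengths $\Gamma_k\le\Gamma$, and fix $p_0\in(0,1]$. Call block $k$ *noisy* if, given any past, with probability at least $p_0$,
$$\frac\theta2\sum_{t\in\text{block }k}\gamma\eta_t\|v_t'\|\ge\frac4{p_0}\delta\Gamma_k.$$
Let $\Gamma_0$ bound the total length of the other blocks. Then $\max_tu_t\le\delta(\Gamma_0+5\Gamma/p_0)$ with probability at least $3/5$.

*Proof.* Let $E_k$ be the displayed event. Over a noisy block, $u$ increases by at most $Z_k=\delta\Gamma_k(1-\frac4{p_0}\mathbf 1_{E_k})$. Put $\vartheta=p_0/(4\delta\Gamma)$ and $s=\vartheta\delta\Gamma_k\le p_0/4$. Then
$$\mathbb E[e^{\vartheta Z_k}\mid\text{past}]\le e^s\big(1-p_0(1-e^{-4s/p_0})\big)\le e^s(1-2s)\le1.$$
By Ville's inequality, all partial sums of the $Z_k$ are at most $1/\vartheta$ with probability at least $1-1/e$. The other blocks and the current block add at most $\delta(\Gamma_0+\Gamma)$. ∎

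A *filter of rate $\rho$* with input $g$ is the recursion $p_{t+1}=(1-\rho\eta_t)p_t+\rho\eta_tg_t$, where $\rho\eta_t\le1$. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 4.** Let $\operatorname{Re}\zeta\ge0$, $|\zeta|\eta_t\le1$, and $P_t=Ke^{\zeta\tau_t}/(1+\zeta/\rho)$ with $K\in\mathbb C$. Then
$$|p_t-P_t|\le|p_1-P_1|+\max_{j<t}\Big(|g_j-Ke^{\zeta\tau_j}|+\frac{|\zeta|^2\eta_j}\rho|P_j|\Big).$$

*Proof.* We have $|\dot P_t-\zeta\eta_tP_t|\le|\zeta\eta_t|^2|P_t|$ and $\zeta P_t=\rho(Ke^{\zeta\tau_t}-P_t)$. Thus $p-P$ is a filter whose inputs are bounded by the terms in the maximum. A filter forms convex combinations. ∎

For AdaGDA put $a'=c_1$, and for VR-AdaGDA put $a'=\infty$. Let $\nu=\min\{a,a'\}$. The constant $c_0=c_0(\chi)$ is fixed in Lemma 6.

**Lemma 5 (Rotation).** For AdaGDA, assume $c_1>c_0\gamma$ and $c_2>c_0\lambda$. There is $C_0=C_0(\chi)\ge1$ such that, for either method, $\gamma\kappa\ge C_0\nu$ implies the following. On some noiseless instance, admissible matrices keep $u_t\le u_*$ forever.

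*Proof.* For a large constant $M$, let
$$\omega=\min\{\sqrt{aa'},M\nu\},\qquad J=\frac\omega a+\frac\omega{a'}\in[1,2M],\qquad\zeta=\omega\Big(i+\frac1M\Big).$$
The product $(1+i\omega/a)(1+i\omega/a')$ has imaginary part $J$. Either its real part is zero, or its real part lies in $[0,1]$ and $J\ge M$. Replacing $i\omega$ by $\zeta$ changes each factor by a relative error of at most $1/M$. Hence
$$\zeta(1+\zeta/a)(1+\zeta/a')=-\omega J\,(1+O(1/M)).\tag{7}$$

Take $C_0=8M^2$ and $k^2=\omega J/(\gamma\kappa)\le\frac14$. Let
$$f_0(s,y)=k\langle s,y\rangle-\tfrac\mu2|y|^2,\qquad s,y\in\mathbb C,\qquad y_1=0.$$
Prescribe $s_t=Se^{\zeta\tau_t}$ with $S>0$. Since $|\zeta|\eta_t\le2M\mu$, the corresponding direction is $d_t=-\gamma^{-1}\zeta s_t(1+O(M\mu))$. We verify (5).

Put $r_t=w_t-(ks_t-\mu y_t)$. Then $\mu y$ is a filter of rate $a$ with input $ks+r$. For VR-AdaGDA, $r=0$ and $v'=ky$. For AdaGDA, $v'$ is a filter of rate $a'$ with input $ky_{t+1}$, and
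$$r_1=0,\qquad r_{t+1}=(1-c_2\eta_t)(r_t-k\dot s_t+a\eta_tw_t).$$
Here $a/c_2\le\mu/c_0$, $|\dot s_t|\le4Ma\eta_t|s_t|$, and $|s_t|$ is nondecreasing. For large $\kappa$, induction gives
$$|\mu y_t|\le2|ks_t|,\qquad|w_t|\le4|ks_t|,\qquad|r_t|\le C\mu|ks_t|.$$
In particular $|\mu\dot y_t|\le4\mu|ks_t|$. Applying Lemma 4 to each filter yields
$$\Big|v_t'-\frac{k^2\kappa\,s_t}{(1+\zeta/a)(1+\zeta/a')}\Big|\le Ck^2\kappa\,(S+\mu|s_t|),$$
where $C$ depends only on $M$ and $c_0$. By (7) and the choice of $k$,
$$|v_t'-d_t|\le\big(O(1/M)+C\mu\big)|d_t|+C|\zeta|S/\gamma.$$

Choose $M$ large, then $\kappa_0$ large, and then $S$ with $|\zeta|S/\gamma=c\delta$ for a small $c$. The right side is then at most $\frac\theta8(|d_t|+\delta)$, which implies (5).

The modulus $|d_t|$ grows like $c\delta e^{\omega\tau_t/M}$. So $|v_t'|\ge2\delta/\theta$, and hence $\dot u_t\le0$, once $\tau_t\ge C/\nu$. Since $\gamma/\nu\le\max\{\kappa,1/c_0\}$, we obtain $u_t\le C\kappa\delta\le u_*$. The initial gaps of $f_0$ equal $k^2\kappa S^2/2=O(\kappa\delta^2)$. ∎

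### A.1 Complexity of the AdaGDA Algorithm

We first treat momentum weights that are too small.

**Lemma 6 (Resonance).** There is $c_0=c_0(\chi)>0$ with the following property. Let $0<s\le1$ and $0<\rho\le c_0s$. Consider
$$y_{t+1}=y_t+s\eta_th_tw_t,\qquad w_{t+1}=(1-\rho\eta_t)w_t-\rho\eta_t\ell_ty_{t+1},$$
where $y_1=R>0$, $w_1=-R/2$ and $|\ell_t-\frac12|\le\sqrt{c_0}$. Some feedback rule $h_t\in\{1\pm\theta/2\}$ ensures
$$\sum_{j\le t}\eta_j|w_j|\ge cR\sum_{j\le t}\eta_j\quad\text{for all }t,\qquad\sum_ts\eta_t\mathbf 1\{|y_{t+1}|<R\}\le C.$$

*Proof.* Use $h_t=1+\theta/2$ if $y_tw_t\ge0$, and $h_t=1-\theta/2$ otherwise, with one exception. If this step would land in $(-R,R)$ and $\theta s\eta_t|w_t|\ge2R$, use the other value, which lands outside. In the exceptional case $|y_t|\le2|w_t|$.

Put $\iota=\sqrt{c_0}$ and $\varepsilon_t=\eta_t\sqrt{s\rho/2}\le\iota$. Write $w_t+i\sqrt{\rho/(2s)}\,y_t=r_te^{i\phi_t}$. Substitution gives
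$$
\begin{aligned}
\log(r_{t+1}/r_t)&=\varepsilon_t\big((h_t-1)\sin\phi_t\cos\phi_t+O(\iota)\big),\\
\dot\phi_t&=\varepsilon_t\big(1+(h_t-1)\cos^2\phi_t+O(\iota)\big).
\end{aligned}
$$
Exceptional steps have $\sin\phi_t=O(\iota)$. So the first bracket is always at least $\frac\theta2|\sin\phi_t\cos\phi_t|-O(\iota)$, and $\dot\phi_t\in[\varepsilon_t/2,2\varepsilon_t]$. The sums over $t$ are comparable to Riemann sums of mesh at most $2\iota$. For small $c_0$ this gives
$$r_t\ge cR\,e^{c(\phi_t-\phi_1)},$$
with $c$ independent of $c_0$. Since $|w_t|=r_t|\cos\phi_t|$ and $\sin\phi_1=O(\iota)$, a second Riemann sum proves the first claim.

A step that lands in $(-R,R)$ moves by at most $3R/\theta$, so it stays within $[-4R/\theta,4R/\theta]$. For small $c_0$ it therefore has $|w_t|\ge r_t/2$. Between consecutive sign changes of $w$, the sequence $y$ is monotone, so these steps move by at most $8R/\theta$ in total. After $k$ sign changes, $r_t\ge cRe^{ck}$. Their total of $s\eta_t$ in that half-turn is thus at most $Ce^{-ck}$. Summing over $k$ proves the second claim. ∎

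For the remaining tunings, the scalar $b_t$ turns noise into bias.

**Lemma 7 (Rectification).** Assume $c_2>c_0\lambda$ and $\gamma\kappa<C_0\nu$. On $\mathbb R^2$, take
$$f_0(s,y;\xi)=\tfrac12sy-\tfrac\mu2y^2+\sigma\xi y,\qquad\xi\sim N(0,1),$$
and use $d_t=v_t'$. Consider a block of duration $\tau\in[8/\nu,9/\nu]$ on which $\eta_{\max}\le2\eta_{\min}$, and put $V=c_2\eta_{\min}\sigma^2/q$. Some rule $h_t\in[1-\theta,1+\theta]$ ensures, from any initial state and with probability at least $p_0=p_0(\chi)>0$,
$$\sum_{t\in\text{block}}\eta_t|v_t'|\ge c\kappa\sqrt V\,\tau.$$

*Proof.* Number the steps of the block $0,\dots,n-1$, and write $\|g\|_1=\sum_{t<n}\eta_t|g_t|$. Let $\xi_t\sim N(0,\sigma^2/q)$ be the batch noise. In this proof define
$$e_0=0,\qquad e_{t+1}=(1-c_2\eta_t)e_t+c_2\eta_t\xi_{t+1}.$$
Draw a fair sign $\varsigma$ and use $h_t=1+\theta\varsigma\operatorname{sign}(e_t)$.

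*Removing the initial state.* Given $(h_t)$, the dynamics are linear in the initial state and the noise. The map $(\varsigma,\xi)\mapsto(-\varsigma,-\xi)$ preserves the law and $(h_t)$, and negates the response to the noise. By the triangle inequality, at least one outcome in each such pair has $\|v'\|_1$ at least as large as the norm of that response. At the cost of a factor 2 in probability, we may assume $\varsigma=1$ and zero initial state.

*A pathwise inequality.* Let $p=\mathcal Tg$ denote the solution of $p_0=0$, $p_{t+1}=(1-a\eta_th_t)p_t+a\eta_tg_t$. The operator $\mathcal T$ is positive and $\|\mathcal Tg\|_1\le2\|g\|_1$. With $Y=\mu y$ and $r=w-e+Y$, we have
$$Y=\mathcal T(e+\theta|e|+hr),\qquad r_{t+1}=(1-c_2\eta_t)(r_t+a\eta_th_tw_t)+\tfrac12c_2\eta_ts_{t+1}.$$
Since $|s_t|\le\gamma\|v'\|_1$, it follows that
$$\|w\|_1\le4(\|e\|_1+\|r\|_1),\qquad\|r\|_1\le\tfrac{2a}{c_2}\|w\|_1+\gamma\tau\|v'\|_1.$$
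Both $a/c_2$ and $\gamma\tau$ are at most $C\mu$. For large $\kappa$, therefore, $\|r\|_1\le C\mu(\|e\|_1+\|v'\|_1)$.

Split the block into thirds by duration. Some index $m$ in the last third has $|v_m'|\le4\|v'\|_1/\tau$. Summing the recursion for $v'$ gives
$$\sum_{t<m}\eta_tY_{t+1}=2\mu\Big(\sum_{t<m}\eta_tv_t'+\frac{v_m'}{c_1}\Big)\le4\mu\|v'\|_1.$$
Replacing $Y_{t+1}$ by $Y_t$ changes the left side by at most $2\mu\|w\|_1$.

For $j$ in the first third, telescoping gives
$$a\sum_{j<t<m}\eta_t\prod_{j<i<t}(1-a\eta_ih_i)\ge\tfrac23(1-e^{-a\tau/8})\ge\tfrac13.$$
Let $Z=\sum_{j\in\text{first third}}\eta_j|e_j|$. Then $\sum_{t<m}\eta_t(\mathcal T|e|)_t\ge Z/3$, and the preceding estimates give
$$\tfrac\theta3Z\le C\mu\|v'\|_1+C\mu\|e\|_1+\|\mathcal Te\|_1.\tag{8}$$

*The random terms.* The variable $e_t$ is centered Gaussian with variance at most $2V$. Its variance is at least $V/4$ once a duration $1/c_2\le C\mu\tau$ has elapsed. Thus $\mathbb EZ\ge c\sqrt V\tau$ and $\mathbb EZ^2\le2V\tau^2$. By Paley–Zygmund, $Z\ge c\sqrt V\tau$ with probability at least an absolute constant.

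Adding $a/c_2$ times the recursion for $e$ to the recursion for $\mathcal Te$ shows that
$$\mathcal Te=\mathcal T(\xi_{\cdot+1})+\tfrac a{c_2}\big(\mathcal T(he)-e\big).$$
Since $\xi_{t+1}$ is independent of the past and $h_t\ge\frac12$, the first term has second moment at most $2a\eta_{\max}\sigma^2/q\le C\mu V$. So the last two terms of (8) have expectation at most $C\sqrt{\mu V}\tau$. For large $\kappa$, Markov's inequality and (8) finish the proof. ∎

**Proof of Theorem 1.** We use the first of four cases that applies.

*Case 1: $c_1\le c_0\gamma$.* Take $f_0=\frac14s^2-\frac\mu2y^2$ without noise, with $s_1=C\delta$ and $y_1=0$. Apply Lemma 6 to the pair $(s,-v')$, with stepsize $\gamma$ and rate $c_1$. Its multipliers define directions $d_t=(1\pm\theta/2)v_t'$, which satisfy (5). For large $C$, its first claim and (6) give $u_t\le0$ for all $t$.

*Case 2: $c_2\le c_0\lambda$.* Let $R=\sqrt\Delta$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 near 0, and zero outside $(-1,1)$. Take $A_t=1$ and the noiseless instance
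$$f(u,y)=-\tfrac14y^2-2\delta R\,\varphi(y/R)\sin(u/R),\qquad(u_1,y_1)=(0,R).$$
The last term has Hessian $O(\delta/R)$. So Assumption 1 holds, $F(u)=-2\delta R\sin(u/R)$, and $\partial_yf=-(\frac12+O(\delta/R))y$.

Choose $h_t$ by Lemma 6, with stepsize $\lambda$ and rate $c_2$. Since $v_1=0$, summing the recursion for $|v_t|$ gives
$$|u_t|\le\gamma\sum_j\eta_j|v_j|\le\gamma\sum_j\eta_j|\partial_uf(z_{j+1})|\le C\delta\gamma/\lambda\le C\delta.$$
Also $|\hat x(u_t)-u_t|\le\delta$. Hence $\mathcal M(u_t)=|F'(\hat x(u_t))|\ge\delta$ for all $t$.

*Case 3: $\gamma\kappa\ge C_0\nu$.* Apply Lemma 5.

*Case 4: $\gamma\kappa<C_0\nu$.* Use the instance of Lemma 7, started at zero. Split the run into blocks of duration in $[8/\nu,9/\nu]$ and a shorter last block. Each has length at most $9C_0/\kappa$.

Put $\eta_*=Kq\delta^2/(\kappa^2c_2\sigma^2)$ for a large constant $K$. By Lemma 7, every full block with $\eta_{\min}\ge\eta_*$ and $\eta_{\max}\le2\eta_{\min}$ is noisy. The other full blocks are of two kinds.

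- Blocks with $\eta_{\max}\le2\eta_*$ have total length at most $2\gamma\eta_*T$.
- In each of the rest, $\eta_t$ starts above $2\eta_*$ and at least halves. Since $\eta_1\le1/c_2$, there are $O(\log(\kappa\sigma/\delta))$ such blocks.

In this case $\gamma/c_2\le C_0/(c_0\kappa^2)$, so we may take
$$\Gamma_0\lesssim\frac{qT\delta^2}{\kappa^4\sigma^2}+\log\frac{\kappa\sigma}\delta.$$
Under the hypothesis on $qT$, Lemma 3 gives $\max_tu_t\le u_*$ with probability at least $3/5$. ∎

**Proof of Theorem 2.** For a large constant $\Lambda$, take
$$\eta_t=c_1=c_2=1,\quad\lambda=\frac1\Lambda,\quad\gamma=\frac\lambda{\Lambda\kappa^2},\quad q=\Big\lceil\frac{\kappa^2\sigma^2}{\epsilon^2}\Big\rceil,\quad T=\Big\lceil\frac\Delta{\gamma\epsilon^2}\Big\rceil.$$
Let $\Omega_t=2F(x_t)-f(z_t)\ge F^*$. Smoothness and (2) give
$$\dot\Omega_t\le-\frac{\|\dot x_t\|^2}{\chi\gamma}-\frac{\|\dot y_t\|^2}{\chi\lambda}+\|e_t\|\|\dot z_t\|+2\|y_t-y^*(x_t)\|\|\dot x_t\|+3\kappa\|\dot x_t\|^2+\|\dot y_t\|^2.$$
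By (2) and $\|\bar y_t-y^*(x_t)\|\le\kappa\|e_t\|$, we have $\|y_t-y^*(x_t)\|\lesssim\kappa(\|\dot y_t\|/\lambda+\|e_t\|)$. Young's inequality then yields
$$\dot\Omega_t\le-c\gamma\mathcal R_t^2+C\gamma\kappa^2\|e_t\|^2.$$
Sum over $t$, and use $\mathbb E\|e_t\|^2\le\sigma^2/q$ and (3). This gives $\mathbb E\mathcal S(x_{\rm out})^2\lesssim\epsilon^2$. Rescale $\epsilon$. ∎

### A.2 Complexity of the VR-AdaGDA Algorithm

**Proof of Theorem 3.** Let $P=\kappa$ for (a) and $P=\kappa^2$ for (b). For a large constant $\Lambda$, put
$$n=\Big\lceil\frac{P\sigma^2}{\epsilon^2}\Big\rceil,\quad\beta=\frac1n,\quad\gamma=\frac{\sqrt{\beta/P}}{\Lambda\kappa},\quad\lambda=\Lambda\kappa^2\gamma,\quad N=\Big\lceil\frac\Delta{\gamma\epsilon^2}\Big\rceil.$$
For $t<n$, use $\eta_t=0$ and $\alpha_{t+1}=\beta_{t+1}=1/(t+1)$. This averages $n$ gradients at the initial point. Then take $N$ steps with $\eta_t=1$ and $\alpha_{t+1}=\beta_{t+1}=\beta$.

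For small $\epsilon$ we have $n\le N$. So there is no cool-down, and $T=n+N\lesssim\kappa P\sigma\Delta\epsilon^{-3}$.

Renumber the last $N$ steps $0,\dots,N-1$. Then $\mathbb Ee_0=0$, $\mathbb E\|e_0\|^2\le\beta\sigma^2$, and
$$e_{t+1}=(1-\beta)e_t+m_{t+1},\qquad\mathbb E_tm_{t+1}=0,\qquad\mathbb E_t\|m_{t+1}\|^2\le2\beta^2\sigma^2+2\|\dot z_t\|^2.\tag{9}$$
Here $\mathbb E_t$ conditions on everything before $\mathcal B_{t+1}$ is drawn, including $z_{t+1}$.

Define the true and the tilted dual gaps
$$g_t=F(x_t)-f(z_t),\qquad D_t=\max_{y\in\mathcal Y}\{f(x_t,y)+\langle e_t^y,y-y_t\rangle\}-f(z_t).$$
Strong concavity and Young's inequality give
$$D_t\le2g_t+\kappa\|e_t\|^2,\qquad g_t\le2D_t+\kappa\|e_t\|^2.\tag{10}$$

With sums over $0\le t<N$, set
$$X=\sum\mathbb E\|\dot x_t\|^2,\qquad Y=\sum\mathbb E\|\dot y_t\|^2,\qquad\mathcal E=\sum\mathbb E\|e_t\|^2+\beta^{-1}\mathbb E\|e_N\|^2,$$
$$V=X/\gamma^2,\qquad W=\gamma^{-1}\Big(\mathbb ED_N+\sum\mathbb E\langle w_t,\dot y_t\rangle\Big),\qquad Q=V+W+P\mathcal E+N\epsilon^2.$$
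These quantities are finite, and $Y\le\chi\Lambda\kappa^2\gamma^2W$ by (2). We show that $Q\lesssim N\epsilon^2$.

In Steps 1–3, $C$ does not depend on $\Lambda$. The symbol $o(Q)$ denotes at most $Q$ times a factor that tends to zero with $\epsilon$, uniformly over instances and matrices. Such terms arise because $\gamma$, $\lambda$ and $\beta/\gamma$ are $O(\epsilon)$.

*Step 1: the estimator.* Summing (9) gives $\beta\mathcal E\le\beta\sigma^2+2N\beta^2\sigma^2+2(X+Y)$. Since $P\kappa^2\gamma^2/\beta=\Lambda^{-2}$,
$$P\mathcal E\le CN\epsilon^2+C(V+W)/\Lambda.\tag{11}$$

*Step 2: the tilted gap.* As a function of $(x,y,e^y)$, the tilted gap has a $C\kappa$-Lipschitz gradient. At time $t$ that gradient is
$$\big(\nabla_xf(x_t,\bar y_t)-\nabla_xf(z_t),\ -w_t,\ \bar y_t-y_t\big).$$
Sum the smoothness inequality over $t$. Using (2), (9) and $\mathbb E_t\dot e_t=-\beta e_t$, we obtain
$$\gamma W\le\mathbb ED_0+\frac{C\kappa}\lambda\sqrt{Y(X+\beta^2\mathcal E)}+C\kappa\big(X+Y+\beta^2\mathcal E+N\beta^2\sigma^2\big).$$
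Since $Y\le\chi\lambda\gamma W$, the middle term is at most $\frac12\gamma W+C\kappa^2(X+\beta^2\mathcal E)/\lambda$. With (10), this gives
$$W\le CN\epsilon^2+CV/\Lambda+o(Q).\tag{12}$$

*Step 3: descent.* Smoothness of $f$ and (2) give
$$\frac{\gamma V}\chi\le\Delta+\mathbb E[F^*-f(z_N)]+\sum\mathbb E\langle w_t,\dot y_t\rangle-\sum\mathbb E\langle e_t,\dot z_t\rangle+\frac{X+Y}2.\tag{13}$$
Applying Cauchy–Schwarz directly to $\langle e_t^y,\dot y_t\rangle$ would give the exponent 3, because $y$ can move $\kappa$ times faster than $x$. We instead split $y_t=\hat y(x_t)+\pi_t$.

The first part moves only $2\sqrt\kappa$ times faster than $x$. Together with $\langle e_t^x,\dot x_t\rangle$, it contributes at most $C\gamma\sqrt{\kappa\mathcal EV}$.

The second part almost telescopes. The vector $\pi_{t+1}$ is known before $m_{t+1}$, and $\pi_0$ is deterministic. Therefore
$$\sum\mathbb E\langle e_t^y,\dot\pi_t\rangle=\mathbb E\langle e_N^y,\pi_N\rangle+\beta\sum\mathbb E\langle e_t^y,\pi_{t+1}\rangle.$$
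We have $\sum\mathbb E\mathcal R_t^2\le V+\chi W$, so (3) gives $\sum\mathbb E\|\pi_{t+1}\|^2\le C\kappa Q$. The last term is thus $\gamma\,o(Q)$.

For the boundary term, split $\pi_N$ at $y^*(x_N)$. Lemma 1 and Young's inequality give
$$|\langle e_N^y,\pi_N\rangle|\le F(x_N)-F^*+g_N+\kappa\|e_N\|^2.$$
By (10), it follows that
$$F^*-f(z_N)-\langle e_N^y,\pi_N\rangle\le4D_N+3\kappa\|e_N\|^2.$$
Substitute these bounds into (13), use $\mathbb E\|e_N\|^2\le\beta\mathcal E$, and absorb the square root. The result is
$$V\le C(N\epsilon^2+W+\kappa\mathcal E)+o(Q).\tag{14}$$

*Conclusion.* Fix $\Lambda$ large and then take $\epsilon$ small. Since $\kappa\le P$, inequalities (11), (12) and (14) give $Q\lesssim N\epsilon^2$. Hence
$$\frac1N\sum\mathbb E\big[\mathcal R_t^2+P\|e_t\|^2\big]\lesssim\epsilon^2.$$
Both claims follow from (3) after rescaling $\epsilon$. ∎

We turn to Theorem 4. If $\gamma\kappa\ge C_0a$, Lemma 5 proves both parts. So assume $\gamma\kappa<C_0a$. Take
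$$f=U(u)+\tfrac12\langle s,y\rangle-\tfrac\mu2|y|^2+f_1(r,y'),\qquad s,y\in\mathbb C,\quad r,y'\in\mathbb R.$$
The primal variables are $(u,s,r)$ and the dual variables are $(y,y')$. The quadratic $f_1$ is chosen below. It has Hessian norm at most $\frac12+\mu$, and its variables start at zero.

The oracle adds noise only to the $y'$ component, namely
$$\tfrac14\big(\sigma\xi_0+\langle(\xi_1,\xi_2),\Pi y\rangle\big).$$
Here the $\xi_i$ are independent fair signs, and $\Pi$ is the projection onto the disc of radius $\sigma$. Assumptions 2 and 3 hold for large $\kappa$. All other components of $(v_t,w_t)$ are exact.

We use $A_t$ to move $s$ around a small circle. Prescribe
$$s_t=Se^{ia\tau_t},\qquad S=c\delta\gamma/a,\qquad\mu y_1=\frac S{2(1+i)},$$
and take the $r$ component of $d_t$ equal to that of $v_t$. The $s$ component of $d_t$ is at most $c\delta$ in modulus, and $|y_t|\le\kappa S/2\le cC_0\delta$. So (5) holds for small $c$.

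The sequence $y_t$ is deterministic. Lemma 4 gives $|\mu y_t-\frac{s_t}{2(1+i)}|\le\mu S$, and hence
$$|\dot y_t|=\lambda\eta_t\big|\tfrac12s_t-\mu y_t\big|\ge\tfrac14\lambda\eta_tS=\tfrac c4\kappa\delta\,\gamma\eta_t.$$
Thus $y$ travels a distance at least $\sigma$ during any set of steps of length $H:=C\sigma/(\kappa\delta)$.

Let $e_t$ now denote the error in the $y'$ component of $w_t$. The next lemma shows that no momentum schedule keeps it small cheaply.

**Lemma 8.** Let $g$ be obtained from $e$ by one or two successive filters, started at zero, with rates at least $c\gamma$. Suppose steps $t_0,\dots,t-1$ have length at least $2H$. Then, given the history up to $t_0$,
$$|g_t|\ge\frac{c\sigma}{\sqrt{q(t-t_0)}}\quad\text{with probability at least }\frac3{32}.$$

*Proof.* We have $e_j=(1-\beta_j)e_{j-1}+m_j$, where
$$4m_j=\beta_j\sigma\bar\xi_0+\big\langle(\bar\xi_1,\bar\xi_2),\ \dot y_{j-1}+\beta_jy_{j-1}\big\rangle$$
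and bars denote averages over $\mathcal B_j$. Since $|y_{j-1}|\le\sigma/2$,
$$\operatorname{Var}m_j\ge\frac{\beta_j^2\sigma^2+|\dot y_{j-1}|^2}{32q}.\tag{15}$$

Write $g_t=\sum_{j\le t}\omega_je_j$, with deterministic weights $\omega_j\ge0$. Let $t_1$ be the first index such that steps $t_0,\dots,t_1-1$ have length at least $H$. The remaining steps have length at least $H-1$, which is large when $\epsilon$ is small. A filter of rate at least $c\gamma$ forgets its state by a factor $e^{-c\ell}$ over length $\ell$. Hence $\sum_{j\ge t_1}\omega_j\ge\frac14$.

The coefficient $K_j\ge0$ of $m_j$ in $g_t$ satisfies $K_t=\omega_t$ and $K_j=\omega_j+(1-\beta_{j+1})K_{j+1}$. Therefore
$$K_j+\sum_{j<i\le t}\beta_iK_i=\sum_{i\ge j}\omega_i\ge\tfrac14\qquad(j\le t_1).$$
So either $\sum_{t_0<i\le t}\beta_iK_i\ge\frac18$, or $K_j\ge\frac18$ for all $t_0<j\le t_1$. In both cases,
$$\sum_{t_0<j\le t}K_j\big(\beta_j\sigma+|\dot y_{j-1}|\big)\ge\sigma/8.$$

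By (15) and Cauchy–Schwarz, $Z=\sum_{t_0<j\le t}K_jm_j$ has variance at least $c\sigma^2/(q(t-t_0))$. It is a linear combination of independent signs, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Paley–Zygmund, $|Z|$ is at least half its standard deviation with probability at least $3/16$. Finally, $Z$ is symmetric and $g_t-Z$ is determined by the past. ∎

**Proof of Theorem 4(a).** Take $f_1=-\frac12p^2$, where $p=\sqrt\mu\,y'-r/2$. This term is $\mu$-strongly concave in $y'$ and contributes nothing to $F$. The $r$ component of $v_t$ is $p_t/2$, and
$$p_{t+1}=\big(1-(a-\tfrac\gamma4)\eta_t\big)p_t+a\eta_t\sqrt\kappa\,e_t.$$
For large $\kappa$ we have $a-\gamma/4\in[a/2,a]$. So $p$ is a filter of $e$, multiplied by a constant that is at least $\sqrt\kappa$.

Split the run into blocks of length in $[5H,6H]$ and a shorter last block. Consider a full block of $n$ steps. Lemma 8 applies to every step preceded by length $2H$ within the block, and these steps carry at least a third of its length. Given the past of the block, each of them satisfies
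$$\|v_t'\|\ge c\sigma\sqrt{\kappa/(qn)}$$
with probability at least $3/32$. By the reverse Markov inequality, their length-weighted fraction satisfying this bound is at least $3/64$ with probability at least $3/64$.

The block is therefore noisy, with $p_0=3/64$, whenever $qn\le c\kappa\sigma^2/\delta^2$. At most $1+CqT\delta^2/(\kappa\sigma^2)$ blocks remain, so we may take
$$\Gamma_0\lesssim\frac{qT\delta}{\kappa^2\sigma}+\frac\sigma{\kappa\delta}.$$
For $qT\le c\kappa^2\Delta\sigma\epsilon^{-3}$ and small $\epsilon$, Lemma 3 gives $\max_tu_t\le u_*$ with probability at least $3/5$. ∎

**Proof of Theorem 4(b).** Let $\Gamma_{\rm tot}\le T$ be the length of the whole run. If $\Gamma_{\rm tot}\le\Delta/(64\epsilon^2)$, then (6) keeps every iterate on the ramp, and the claim holds.

Otherwise, use the construction above with the smaller slope $\delta=\sqrt{\Delta/(4\Gamma_{\rm tot})}<4\epsilon$. Then $u_t\le\delta\Gamma_{\rm tot}=u_*$, so steering is available throughout the run.

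Take $f_1=kry'-\frac\mu2y'^2$ with $k^2=1/(4C_0)$. Its dynamics are
$$\dot r_t=-\gamma\eta_tky_t',\qquad\dot y_t'=\lambda\eta_t(kr_t-\mu y_t'+e_t).$$
The equation $\rho^2-a\rho+\gamma\lambda k^2=0$ has real roots with $\gamma\kappa k^2\le\rho_1\le\rho_2\le a$. Put $g_t=-kr_t$ and $p_t=g_t+\gamma k^2y_t'/\rho_1$. Substitution gives
$$\dot p_t=\rho_2\eta_t(e_t-p_t),\qquad\dot g_t=\rho_1\eta_t(p_t-g_t).$$
So Lemma 8 applies to $g$. Moreover, $\mathcal S(x_t)\ge|\partial_rF(x_t)|=k\kappa|g_t|$.

Without cool-down, each step in the second half has length at least $\Gamma_{\rm tot}/(4T)$. Any $n=\lceil8TH/\Gamma_{\rm tot}\rceil$ consecutive steps there have length at least $2H$. Also,
$$n\le\frac{CT\sigma\delta}{\kappa\Delta}\le\frac T4.$$
For every $t\ge3T/4$, Lemma 8 with $t_0=t-n$ gives
$$\mathbb E\mathcal S(x_t)\ge\frac{c\kappa\sigma}{\sqrt{qn}}\ge c\sqrt{\frac{\kappa^3\Delta\sigma}{qT\epsilon}}.$$
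This exceeds $3\epsilon$ when the constant in the hypothesis is small enough. These indices make up at least half of the range of $x_{\rm out}$, so $\mathbb E\mathcal S(x_{\rm out})>\epsilon$. ∎
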